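# The price of exactness for nonparametric tolerance regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a tolerance region exact if its coverage has Wilks' beta distribution under every absolutely continuous law on $\mathbb R^k$. We study how small exact regions can be in the worst case over these laws. An exact ellipsoid or convex region with mean coverage $1-\alpha$ can asymptotically stay within a constant factor of the smallest such set of probability $1-\eta$ if $\eta<\alpha/(k+1)$. It cannot if $\eta>\alpha/(k+1)$. The positive half is achieved by a new affine equivariant exact ellipsoid. For hyperrectangles and factor one the threshold is $\alpha/(2k)$, which Tukey's classical construction attains.

We also bound the loss of precision needed to do better. Let $k\ge2$, $\alpha\le1/4$, $\varepsilon$ small and $n\ge k\alpha/\varepsilon^2$. If a region of one of these shapes has mean coverage $1-\alpha$ and competes with the sets of probability $1-\alpha+\varepsilon$, then its worst-case coverage variance is as large as if of order $k\alpha/\varepsilon^2$ observations had been discarded. For hyperrectangles and fixed $\alpha$, data splitting attains this order. The lower bounds allow arbitrary measurable procedures, with discrete randomization.

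*Key words and phrases.* Nonparametric tolerance region, minimum volume set, data splitting, conformal prediction, Ramsey's theorem, Tyler's M-estimator.

*AMS subject classification.* 62G15, 62C20, 62G30, 05D10.

## 1 Introduction

The user of a tolerance region wants to know how much of the population it covers, and wants it to be small. Wilks (1941) met the first wish completely: the coverage of an interval between two prescribed order statistics has a beta distribution, whatever the continuous population. The statistically equivalent blocks of Wald (1943), Tukey (1947) and Fraser (1953) carry this law over to higher dimensions. It also governs split conformal prediction (Vovk (2012)) and fully supported scenario programs (Campi and Garatti (2008)). Robbins (1944) characterized the distribution-free tolerance limits on the line, and Fraser and Guttman (1956) gave an analytic condition for a general region to be distribution-free.

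The second wish has usually been met by relaxing the first; see Chatterjee and Patra (1980) and Li and Liu (2008). Di Bucchianico, Einmahl and Mushkudiani (2000) take the smallest ellipsoid, hyperrectangle or planar convex set that contains a given number of observations. If the population minimizer is unique, they recover the normal limit of Wilks' law under mild conditions, but not the law itself. Conformal methods keep the mean coverage (Lei, Robins and Wasserman (2013)). Data splitting keeps a beta law, but only that of a smaller sample. To avoid this loss, Lützow et al. (2026) fit and calibrate a region on the same data, using the removal scheme of Romao, Papachristodoulou and Margellos (2023).

This raises the question whether any compromise is needed. Could some procedure have Wilks' law for the full sample and be nearly as small as the minimum volume set? The closest negative result we know is that of Gao et al. (2025), who show that a valid prediction set cannot compete in volume with all measurable sets. That obstruction disappears for Vapnik–Chervonenkis (VC) classes such as ellipsoids and hyperrectangles.

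We show that the answer is no if smallness is required uniformly in the underlying distribution, and we find the price. An exact region that misses a fraction $\alpha$ of the population cannot compete with sets that miss more than $\alpha/h$. Here $h=k+1$ for ellipsoids and convex sets, even if any constant factor in volume is allowed, and $h=2k$ for hyperrectangles with factor one. Both numbers are sharp. A second lower bound uses only two moments of the coverage. For $k\ge2$ and mean coverage at least $3/4$, it shows that observations spent on choosing the shape are, up to a constant factor, lost for calibration.

The lower bounds rest on a reduction of an arbitrary procedure to a finite model. The use of Ramsey's theorem to make a procedure depend on order alone is borrowed from computer science; see Yao (1981) and Alon et al. (2019). The resulting model is a clustered version of that of Hill (1968). In it, exactness forces a counting identity, from which the threshold follows.

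Section 2 fixes the notation and describes two exact regions. The theorems are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2 Preliminaries

Let $\mathcal P$ be the set of absolutely continuous probability measures on $\mathbb R^k$, and let $X_1,\dots,X_n$ be i.i.d. with law $P\in\mathcal P$. Write $V$ for volume. Throughout, $\mathcal A$ is one of the following classes of compact sets with non-empty interior:

(a) ellipsoids,

(b) hyperrectangles with faces parallel to the axes,

(c) convex sets.

A *region* is a random set $A_n=A(\omega;X_1,\dots,X_n)$ that belongs to $\mathcal A$ almost surely. The auxiliary variable $\omega$ takes countably many values, has a fixed law and is independent of the sample. We assume that the indicator of $x_0\in A(\omega;x_1,\dots,x_n)$ is a Borel function of $(x_0,\dots,x_n)$. No symmetry, equivariance or continuity is required.

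For $1\le q\le n$, a region is *exact of order $q$* if
$$P(A_n)\sim \mathrm{Beta}(n+1-q,\,q)\qquad\text{for every }P\in\mathcal P .$$
Its mean coverage is then $1-q/(n+1)$. We read $\mathrm{Beta}(0,b)$ and $\mathrm{Beta}(a,0)$ as point masses at $0$ and $1$.

Size is measured against the generalized quantile function of Einmahl and Mason (1992),
$$U_P(t)=\inf\{V(B):B\in\mathcal A,\ P(B)\ge t\}.$$
For $0<\eta<1$ and $K\ge1$, put
$$\delta(A_n;\eta,K)=\sup_{P\in\mathcal P}\mathbb P\{V(A_n)>K\,U_P(1-\eta)\}.$$

**Remark 1** Let $A_n$ be the smallest member of $\mathcal A$ containing at least $(1-\alpha)n$ observations, as in Di Bucchianico, Einmahl and Mushkudiani (2000). Apply Hoeffding's inequality to sets $B$ with $P(B)\ge1-\alpha+\varepsilon$, and let $V(B)$ decrease to its infimum. This gives
$$\delta(A_n;\alpha-\varepsilon,1)\le e^{-2n\varepsilon^2}.\tag{1}$$
So without exactness one can compete at every $\eta<\alpha$, with $K=1$.

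Given points $z_1,\dots,z_m$ and $I\subset\{1,\dots,m\}$, write
$$v(I)=\inf\{V(B):B\in\mathcal A,\ z_i\in B\text{ for all }i\in I\}.$$
We shall use the theorem of John (1948), by which every convex body lies in an ellipsoid of at most $k^k$ times its volume.

The classical exact hyperrectangle $R_{n,q}$, for $2k\le q\le n$, is obtained as follows. Run cyclically through the $2k$ directions $\pm e_1,\dots,\pm e_k$. At each step, cut the current set at the remaining observation that is extreme in that direction, and remove this observation. Stop after $q$ steps. The result is exact of order $q$ by Tukey (1947).

Our ellipsoid is defined next. Put $k^*=k(k+3)/2$ and $\rho=q-k^*+\frac12$. For $x\in\mathbb R^k$ let $\bar x=(x,1)\in\mathbb R^{k+1}$. For a positive definite $(k+1)\times(k+1)$ matrix $M$ let $Q_M(x)=\bar x^{\mathsf T}M\bar x$. Given a finite set $S$, let $M(S)$ minimize
$$\Psi_S(M)=\sum_{x\in S}\log^+Q_M(x)-\frac{\rho}{k+1}\log\det M,\tag{2}$$
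and let $\tau(S)$ be the $q$-th largest value of $Q_{M(S)}$ on $S$. With $S=\{X_1,\dots,X_n\}$, set
$$E_{n,q}=\{x:Q_{M(S)}(x)\le\tau(S)\}.$$

With $\log$ in place of $\log^+$ and $\rho=|S|$, (2) is the criterion of Tyler (1987), in the lifted form of Kent and Tyler (1991). A linear penalty on outlying points was used by Gotoh and Takeda (2008). In (2), the truncation will give exactness, and the logarithm will limit the influence of remote points.

## 3 Main results

The first theorem holds for every sample size and every exact procedure.

**Theorem 1** *Let $A_n$ be exact of order $q$ and put $\alpha=q/(n+1)$. Let $K\ge1$, and suppose that there are $h\ge2$ points such that*
$$v(\{1,\dots,h\})>K\,v(\{1,\dots,h\}\setminus\{i\}),\qquad i=1,\dots,h.\tag{3}$$
*Then, for $0<\eta<1$,*
$$\delta(A_n;\eta,K)\ \ge\ 1-\frac{1-(1-\alpha)^{h-1}}{1-(1-h\eta)_+^{\,h-1}}.\tag{4}$$
*In cases (a) and (c) one can take $h=k+1$ for every $K$. In case (b) one can take $h=2k$ for every $K<2$.*

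The right-hand side of (4) is positive precisely when $\eta>\alpha/h$. For given $\alpha$ it does not depend on $n$. The next theorem supplies the matching construction.

**Theorem 2** *Let $k^*+k+1\le q<n$. Then $E_{n,q}$ is almost surely a well-defined ellipsoid. It is symmetric in the observations, affine equivariant and exact of order $q$. Almost surely, every ellipsoid $B$ that misses at most $r<\rho/(k+1)$ observations satisfies*
$$V(E_{n,q})\le\Big(\frac{q}{\rho-(k+1)r}\Big)^{(k+1)/2}V(B).\tag{5}$$

Together these results locate the threshold.

**Theorem 3** *Fix $k\ge1$ and $0<\eta<1$, and let $q_n/n\to\alpha\in(0,1)$.*

*(i) Consider case (a). If $\eta<\alpha/(k+1)$, then $\delta(E_{n,q_n};\eta,K)\to0$ for every*
$$K>\big(1-(k+1)\eta/\alpha\big)^{-(k+1)/2}.$$
*If $\eta>\alpha/(k+1)$, then $\liminf\delta(A_n;\eta,K_n)>0$ for all exact regions $A_n$ of order $q_n$ and all constants $K_n\ge1$. The same holds in case (c), with the bound on $K$ multiplied by $k^k$.*

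*(ii) Consider case (b). If $\eta<\alpha/(2k)$, then $\delta(R_{n,q_n};\eta,1)\to0$. If $\eta>\alpha/(2k)$, then $\liminf\delta(A_n;\eta,K)>0$ for all exact regions $A_n$ of order $q_n$ and all $1\le K<2$.*

We now drop exactness. Wilks' law with mean $1-\alpha$, for a sample of size $n-s$, has variance $\alpha(1-\alpha)/(n-s+2)$. The number $s$ below therefore counts lost observations, like the deficiency of Hodges and Lehmann (1970).

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $0<\alpha\le1/4$, $0<\varepsilon\le\varepsilon_0(k,\alpha)$ and $n\ge k\alpha/\varepsilon^2$. Let $\beta\ge0$ and $0\le s\le n$. In any of the cases (a), (b), (c), let $A_n$ be a region such that, for all $P\in\mathcal P$,*
$$|\mathbb EP(A_n)-(1-\alpha)|\le\beta,\qquad \mathbb E\big(P(A_n)-(1-\alpha)\big)^2\le\frac{\alpha(1-\alpha)}{n-s+2}.\tag{6}$$
*If $\delta(A_n;\alpha-\varepsilon,K)\le1/4$ for some $K\ge1$, then*
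$$s+\frac{n^2\beta^2}{\alpha}\ \ge\ c\,\frac{k\alpha}{\varepsilon^2}.\tag{7}$$

**Remark 2** Data splitting shows that (7) has the right order. Suppose that $q=\alpha(n-s+1)$ is an integer. In case (a) or (b), let $B$ be the smallest member of $\mathcal A$ containing a fraction at least $1-\alpha+\varepsilon/2$ of the first $s$ observations. Let $A_n$ be the smallest concentric homothetic copy of $B$ containing $n-s+1-q$ of the other observations. By Wilks' theorem, (6) holds with $\beta=0$.

Let $\Delta$ be the largest deviation, over $\mathcal A$, between $P$ and the empirical measure of the first $s$ observations. If $\Delta\le\varepsilon/4$, then $V(B)\le U_P(1-\alpha+\varepsilon)$ and $P(B)\ge1-\alpha+\varepsilon/4$. If also $P(A_n)<1-\alpha+\varepsilon/4$, then $A_n\subset B$. We have $\mathbb E\Delta\le C\sqrt{\mathrm{vc}(\mathcal A)/s}$; see Devroye and Lugosi (2001). Hence $\delta(A_n;\alpha-\varepsilon,1)\le1/4$ once
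$$s\ge C'\,\mathrm{vc}(\mathcal A)/\varepsilon^2,\qquad n-s\ge C'/\varepsilon^2 .$$
For fixed $\alpha$, the bound (7) is thus of the right order in both $k$ and $\varepsilon$ for hyperrectangles, whose VC dimension is $2k$. For ellipsoids it is of the right order in $\varepsilon$.

**Remark 3** Let $k\ge2$ and $\alpha\le1/4$. Suppose that the mean and variance of $\sqrt n\,(P(A_n)-1+\alpha)$ tend to $0$ and $\alpha(1-\alpha)$, uniformly in $P$. Then (6) holds with $s=o(n)$ and $\beta=o(n^{-1/2})$. By Theorem 4 and the monotonicity of $\delta$ in $\eta$, for every $C>0$ and $K\ge1$ we eventually have
$$\delta(A_n;\alpha-C/\sqrt n,K)>1/4 .$$
So no correction of the minimum volume regions can give them Wilks' limiting mean and variance uniformly in $P$ while retaining (1).

**Remark 4** Our lower bounds concern the worst case. The unfavourable distributions consist of small clusters and depend on the procedure and on $n$. We do not decide whether exact regions of these shapes can be asymptotically minimal at every fixed density. We also leave open the threshold for ellipsoids when $K=1$.

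## 4 A numerical illustration

Table 1 evaluates the results for mean coverage 95%. The third column is the threshold $1-\alpha/h$. The last column is the bound (4) for $\eta=0.04$, rounded down. Every exact procedure exceeds the volume of the smallest 96% set with at least this probability, under some distribution and at any sample size.

| region | $h$ | threshold | probability |
|---|---|---|---|
| interval | 2 | 97.50% | 0.37 |
| ellipse | 3 | 98.33% | 0.56 |
| rectangle | 4 | 98.75% | 0.64 |
| ellipsoid in $\mathbb R^3$ | 4 | 98.75% | 0.64 |
| hyperrectangle in $\mathbb R^3$ | 6 | 99.17% | 0.69 |

*Table 1: Limits for exact regions with mean coverage 95%.*

For the interval, the ellipse and the ellipsoid, the same probabilities apply to exceeding that volume by any prescribed factor.

## 5 Proofs

We begin with the reduction used for both lower bounds.

**Lemma 1** *Let $A_n$ be a region and let $z_1,\dots,z_m$ be distinct points. There is a Markov kernel from count vectors $\mathbf n=(n_1,\dots,n_m)$ with sum $n$ to integer vectors $\mathbf j$ with $0\le j_i\le n_i+1$, which has the following property.*

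*For a probability vector $p$, define $\mathbb P_p$ by drawing $\mathbf n$ from the multinomial $(n,p)$ law, then $\mathbf j$ from the kernel, and then independent $W_i\sim\mathrm{Beta}(j_i,n_i+1-j_i)$. Put*
$$Z=\sum_i p_iW_i,\qquad I=\{i:j_i\ge1\}.$$
*Then:*

*(i) the law of $Z$ under $\mathbb P_p$ is a weak limit of laws of $P(A_n)$ with $P\in\mathcal P$;*

*(ii) if $\sum_{i\in I^*}p_i\ge1-\eta$, then $\mathbb P_p\{v(I)>Kv(I^*)\}\le\delta(A_n;\eta,K)$.*

**Proof** Sort the sample lexicographically and then apply a uniform random permutation, which we include in $\omega$. This leaves the law of $A_n$ unchanged. So we may assume that
$$f_\omega(x_0;x_1,\dots,x_n)=\mathbf 1\{x_0\in A(\omega;x_1,\dots,x_n)\}$$
is symmetric in $x_1,\dots,x_n$.

Fix a large integer $\nu$ and a finite set $\Omega_\nu$ with $\mathbb P\{\omega\in\Omega_\nu\}\ge1-1/\nu$. Choose distinct points $y_{i,a}$, for $i\le m$ and $a\in\mathbb N$, with $|y_{i,a}-z_i|<1/\nu$. We require every $(n+1)$-tuple of distinct ones to be a Lebesgue point of every $f_\omega$. Independent uniform choices have this property almost surely.

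Colour each set $\{a_0<\dots<a_n\}\subset\mathbb N$ by the list of values
$$f_\omega\big(y_{i_g,a_g};\,y_{i_r,a_r},\ r\ne g\big),\qquad \omega\in\Omega_\nu,\quad 1\le i_0,\dots,i_n\le m,\quad 0\le g\le n .$$
There are finitely many colours. By Ramsey's theorem there are $m\nu$ integers all of whose $(n+1)$-subsets have the same colour. Divide them into $m$ consecutive runs of length $\nu$. Call the points $y_{i,a}$, with $a$ in the $i$-th run, the *centres* of cluster $i$, and order them by $a$.

Consider a sample of $n$ distinct centres with cluster counts $\mathbf n$. It divides the remaining centres of cluster $i$ into $n_i+1$ gaps. For $\omega\in\Omega_\nu$, whether a remaining centre belongs to the region depends only on $\omega$, on $\mathbf n$, and on the indices of its cluster and its gap. Let $j_i(\omega,\mathbf n)$ be the number of accepted gaps of cluster $i$. For $\omega\notin\Omega_\nu$ put $j_i=0$.

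Let $P_i^\nu$ be uniform on a union of disjoint congruent cubes, of side at most $1/\nu$, around the centres of cluster $i$. By the Lebesgue point property we can take the cubes so small that the following holds. On every product of $n+1$ distinct cubes, each $f_\omega$ with $\omega\in\Omega_\nu$ equals its value at the centres, except on a fraction at most $1/\nu$.

Now sample from $P^\nu=\sum p_iP^\nu_i$, condition on $\mathbf n$, and draw a further point from $P_i^\nu$. Outside an event of probability $O(1/\nu)$, we have $\omega\in\Omega_\nu$, the $n+1$ points lie in distinct cubes, and $f_\omega$ takes its value at the centres. Hence $P_i^\nu(A_n)$ differs by $O(1/\nu)$ in mean from the fraction of the centres of cluster $i$ that lie in accepted gaps.

As $\nu\to\infty$, the relative sizes of the gaps converge in law to uniform spacings. They are independent between clusters and independent of $\omega$. A sum of $j_i$ prescribed spacings out of $n_i+1$ has the $\mathrm{Beta}(j_i,n_i+1-j_i)$ law. Pass to a subsequence along which the law of $\mathbf j(\omega,\mathbf n)$ converges for every $\mathbf n$. The limits define a kernel that does not involve $p$, and
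$$\big(P_i^\nu(A_n)\big)_{i\le m}\xrightarrow{d}(W_i)_{i\le m}.\tag{8}$$
This proves (i).

For (ii), fix an index set $J$. The infimum of the volumes of the members of $\mathcal A$ that contain all clusters in $J$ tends to $v(J)$, as one sees by slightly enlarging a set containing the $z_i$, $i\in J$. The infimum over members that merely meet all clusters in $J$ has the same limit. This is clear for hyperrectangles and when $v(J)=0$. Otherwise the hull of these $z_i$ has interior points, and the hull of any nearby points contains a homothetic copy of it with ratio close to one.

Since $v$ is monotone, the set
$$O=\big\{w\in[0,1]^m:\ v(\{i:w_i>0\})>Kv(I^*)\big\}$$
is open. For large $\nu$, if the vector on the left of (8) lies in $O$, then $V(A_n)>KU_{P^\nu}(1-\eta)$ by the preceding paragraph. Also $I=\{i:W_i>0\}$ almost surely. The portmanteau theorem now gives (ii). □

**Proof of Theorem 1** Apply Lemma 1 to the $h$ points in (3). By exactness, $1-Z\sim\mathrm{Beta}(q,n+1-q)$ under every $\mathbb P_p$. In particular,
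$$\mathbb P_p\{1-Z\le u\}\sim\binom nq u^q,\qquad u\downarrow0.\tag{9}$$

We compute the same probability from the model, for $p$ with positive coordinates. If $u<\min p_i$, the event requires $j_i\ge1$ for all $i$. For such $\mathbf j$, put
$$a_i=j_i-1,\qquad l_i=n_i-a_i,\qquad l=\sum_i l_i .$$
Given $(\mathbf n,\mathbf j)$, the variable $p_i(1-W_i)$ is zero if $l_i=0$. Otherwise its density is asymptotic, as $x\downarrow0$, to
$$\frac{n_i!}{a_i!}\,p_i^{-l_i}\,\frac{x^{l_i-1}}{(l_i-1)!}.$$
Convolve these laws and multiply by the multinomial probability of $\mathbf n$. The contribution of $(\mathbf n,\mathbf j)$ to the left-hand side of (9) is then
$$\mathbb P(\mathbf j\mid\mathbf n)\,\frac{n!}{l!}\,u^{l}\prod_i\frac{p_i^{a_i}}{a_i!}\,(1+o(1)).$$

There are finitely many contributions and all are nonnegative. By (9), those with $l<q$ vanish. Comparing the coefficients of $u^q$ gives
$$\sum_{a_1+\dots+a_h=n-q}c(\mathbf a)\,(n-q)!\prod_i\frac{p_i^{a_i}}{a_i!}=1,\qquad\text{where }\ c(\mathbf a)=\sum_{\mathbf n}\mathbb P(\mathbf j=\mathbf a+\mathbf 1\mid\mathbf n).$$
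Multinomial probabilities are linearly independent functions of $p$ and sum to one. Therefore
$$c(\mathbf a)=1\quad\text{for each of the }\binom{n-q+h-1}{h-1}\text{ vectors }\mathbf a.\tag{10}$$

Now let $p$ be uniformly distributed on the simplex. Then $\mathbf n$ is uniform on its $\binom{n+h-1}{h-1}$ possible values, and (10) yields
$$\mathbb P\{I=\{1,\dots,h\}\}\ \ge\ \prod_{i=1}^{h-1}\Big(1-\frac q{n+i}\Big)\ \ge\ (1-\alpha)^{h-1}.$$

Write $\delta=\delta(A_n;\eta,K)$. If some $p_i\le\eta$, then Lemma 1(ii) and (3) give $\mathbb P_p\{I=\{1,\dots,h\}\}\le\delta$. The event $\min p_i>\eta$ has probability $x=(1-h\eta)_+^{h-1}$. Hence
$$(1-\alpha)^{h-1}\le x+(1-x)\delta,$$
which is (4).

In cases (a) and (c), take the $k+1$ vertices of a simplex. The right-hand side of (3) is then zero. In case (b), take $\pm e_1,\dots,\pm e_k$. Deleting one of these points reduces $v$ from $2^k$ to at most $2^{k-1}$. □

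For the next lemma write $d=k+1$. Call a finite set $S$ *generic* if any $d$ of the vectors $\bar x$, $x\in S$, are linearly independent, and no nonzero polynomial of degree at most two vanishes at more than $k^*$ points of $S$. These polynomials form a space of dimension $k^*+1$, so samples from $P\in\mathcal P$ are almost surely generic.

**Lemma 2** *Let $q\ge k^*+d$, and let $S$ be generic with $|S|\ge q$. Then $\Psi_S$ has a unique minimizer $M(S)$. At most $q$ points of $S$ have $Q_{M(S)}\ge1$, and fewer than $q$ have $Q_{M(S)}>1$. If $S'$ is generic, $|S'|\ge q$, and $Q_{M(S)}<1$ on $S\triangle S'$, then $M(S')=M(S)$.*

**Proof** *Existence.* By genericity and compactness there is $c_0>0$ such that, for every unit vector $e$, at least $|S|-k$ points satisfy $\langle e,\bar x\rangle^2\ge c_0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the logarithms of the eigenvalues of $M$. Then
$$\Psi_S(M)\ge(|S|-k-\rho)\lambda_1^++\frac\rho d\sum_i(\lambda_1^+-\lambda_i)-C,$$
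with $C$ independent of $M$. Since $|S|-k-\rho\ge k^*-k-\frac12>0$, the sublevel sets are compact and a minimizer exists.

*Counting.* At any minimizer $M$, the one-sided derivatives of $u\mapsto\Psi_S(e^uM)$ at zero give
$$\#\{x\in S:Q_M(x)>1\}\le\rho\le\#\{x\in S:Q_M(x)\ge1\}.\tag{11}$$
The count on the left is thus at most $q-k^*$. At most $k^*$ further points have $Q_M=1$.

*Uniqueness.* Any two positive definite matrices are joined by a curve $M_u=M^{1/2}e^{u\Gamma}M^{1/2}$, $0\le u\le1$, with $\Gamma$ symmetric. Along it $\log\det M_u$ is affine. The function $\log Q_{M_u}(x)$ is the logarithm of a sum of exponentials. It is therefore convex, and strictly convex unless $M^{1/2}\bar x$ is an eigenvector of $\Gamma$. So $\Psi_S$ is convex along the curve, as Tyler's criterion is (Wiesel (2012)).

Suppose that the endpoints are distinct minimizers. Then $\Psi_S(M_u)$ is constant, and every term $\log^+Q_{M_u}(x)$ is affine on $[0,1]$. By (11), at least $\rho>d$ points have $Q_{M_{1/2}}(x)\ge1$. For such a point, strict convexity of $\log Q_{M_u}(x)$ would put its positive part strictly below the chord at $u=1/2$. Hence more than $d$ of the vectors $M^{1/2}\bar x$ are eigenvectors of $\Gamma$.

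By genericity, a proper subspace contains no more of these vectors than its dimension. It follows that $\Gamma$ is a multiple $\gamma\ne0$ of the identity. But then the slope of $\Psi_S(M_u)$ is $\gamma(N-\rho)$ for an integer $N$. This is not zero, because $\rho$ is not an integer, and we have a contradiction.

*Stability.* Under the last assumption of the lemma, $\Psi_S$ and $\Psi_{S'}$ agree near $M(S)$. So $M(S)$ is a local minimizer of $\Psi_{S'}$. By convexity along the curves above, it is the global one. □

**Proof of Theorem 2** Symmetry is clear. An invertible affine map of $\mathbb R^k$ acts on the vectors $\bar x$ through an invertible matrix $L$. Replacing $M$ by $L^{-\mathsf T}ML^{-1}$ preserves the values of $Q$ and changes (2) by a constant. This gives equivariance.

Let $S$ be an i.i.d. sample of size greater than $q$. By Lemma 2, $\tau(S)\le1$. We claim that the $q$-th and $(q+1)$-th largest values of $Q_{M(S)}$ on $S$ are almost surely different. If they coincide, at points $x$ and $x'$, then by Lemma 2 the common value is less than one and $M(S)=M(S\setminus\{x\})$. So $x$ lies on a quadric determined by the other observations, which has probability zero. In particular, $E_{n,q}$ has interior points.

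Now let $T=\{X_1,\dots,X_n\}$ and $S=\{X_1,\dots,X_{n+m}\}$. Let $O(S)$ consist of the $q$ points of $S$ with the largest values of $Q_{M(S)}$. Almost surely,
$$S\setminus T\subset\operatorname{int}E_{n,q}\iff O(S)\subset T .$$
Indeed, under either condition the points of $S\setminus T$ have values below one for the minimizer in question. Lemma 2 then gives $M(S)=M(T)$, and the other condition follows. By exchangeability,
$$\mathbb E\big[P(E_{n,q})^m\big]=\binom nq\Big/\binom{n+m}q=\prod_{i=1}^m\frac{n+i-q}{n+i}.$$
These are the moments of $\mathrm{Beta}(n+1-q,q)$, so $E_{n,q}$ is exact. This way of identifying the law follows Campi and Garatti (2008).

To prove (5), write $Q_M(x)=(x-x_0)^{\mathsf T}\Sigma(x-x_0)+\gamma$, so that $\det M=\gamma\det\Sigma$. With $\kappa$ the volume of the unit ball,
$$V\{Q_M\le1\}=\kappa\sqrt{\gamma(1-\gamma)_+^k/\det M}.$$
The factor $\gamma(1-\gamma)_+^k$ is largest at $\gamma=1/d$. We can write $B=\{Q_{M'}\le1\}$ for a matrix $M'$ with this value of $\gamma$. Take $M=M(T)$ and put $\sigma=\operatorname{tr}(M^{-1}M')$. Since $\tau(T)\le1$, the inequality of the arithmetic and geometric means gives
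$$\frac{V(E_{n,q})}{V(B)}\le\Big(\frac{\det M'}{\det M}\Big)^{1/2}\le(\sigma/d)^{d/2}.$$

The right derivative of $\Psi_T(M+uM')$ at $u=0$ is nonnegative, so
$$\frac{\rho\sigma}{d}\le\sum_{x\in T:\ Q_M(x)\ge1}\frac{Q_{M'}(x)}{Q_M(x)}.$$
The sum has at most $q$ terms. Every term is at most $\sigma$, and the terms with $x\in B$ are at most one. Hence $\rho\sigma/d\le q+r\sigma$, that is, $\sigma/d\le q/(\rho-dr)$. □

**Proof of Theorem 3** The negative statements follow from Theorem 1.

For the positive ones, let $B$ be a fixed set with $P(B)\ge1-\eta$. With probability at least $1-e^{-2n\varepsilon^2}$, it misses at most $(\eta+\varepsilon)n$ observations. In case (a), apply (5) with $\varepsilon$ small, and let $V(B)$ decrease to $U_P(1-\eta)$. Case (c) then follows from John's theorem.

In case (b), at least $\lfloor q_n/(2k)\rfloor$ observations lie on or beyond each face of $R_{n,q_n}$. A hyperrectangle that misses fewer observations than this must reach all $2k$ faces, and so contains $R_{n,q_n}$. Choose $\varepsilon<\alpha/(2k)-\eta$ and conclude as before. □

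Theorem 4 requires one more lemma on the model of Lemma 1. Its first part gives the variance that no procedure can remove. Its second part measures the bias caused by preferring the heavier of two clusters.

**Lemma 3** *In the model of Lemma 1, let $p$ have a Dirichlet law with parameters $\theta_i\ge1$. Put $N=n+\sum\theta_i$, $\mathcal D=(\mathbf n,\mathbf j)$ and $\mu=\mathbb E(Z\mid\mathcal D)$. Then*
$$\operatorname{Var}(Z\mid\mathcal D)\ge\frac{\mu(1-\mu)}{N+1}.\tag{12}$$
*If $i\ne i'$, $r=p_i/(p_i+p_{i'})$ and $\varphi$ is Lipschitz, then*
$$N\operatorname{Cov}(Z,\varphi(r)\mid\mathcal D)=\mathbb E\big[(W_i-W_{i'})\,r(1-r)\varphi'(r)\mid\mathcal D\big].\tag{13}$$

**Proof** Given $\mathcal D$, the vector $p$ is Dirichlet with parameters $\theta_i+n_i$ and is independent of $W$. Let $\hat p_i$ and $w_i$ be the conditional means of $p_i$ and $W_i$. Then
$$\operatorname{Var}(Z\mid\mathcal D)=\frac{\sum\hat p_iw_i^2-\mu^2}{N+1}+\sum_i\frac{\hat p_i(\theta_i+n_i+1)}{N+1}\cdot\frac{w_i(1-w_i)}{n_i+2}.$$
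Since $\theta_i\ge1$, this gives (12).

Given $\mathcal D$, the ratio $r$ has a beta law whose parameters sum to $N'=\theta_i+n_i+\theta_{i'}+n_{i'}$. It is independent of $p_i+p_{i'}$, the other coordinates of $p$, and $W$. Thus
$$\operatorname{Cov}(Z,\varphi(r)\mid\mathcal D)=\frac{N'}N(w_i-w_{i'})\operatorname{Cov}(r,\varphi(r)\mid\mathcal D).$$
Integration by parts gives $N'\operatorname{Cov}(r,\varphi(r)\mid\mathcal D)=\mathbb E[r(1-r)\varphi'(r)\mid\mathcal D]$, and (13) follows. □

**Proof of Theorem 4** We may assume $s\le n/2$, since otherwise (7) holds with $c=1/2$. Put $H=\lfloor k/2\rfloor$. In the manner of Assouad (1983), we force the region to make $H$ binary choices.

*Step 1: the points.* Choose $g_1,\dots,g_H\in[1,2]$, linearly independent over the rationals, and put $G=\sum g_a$. We use three groups of points, with $J$ specified in Step 2:

- the *core*: $4k$ fixed points of $[-1,1]^k$, any $k+1$ of them affinely independent;
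- the *ladder*: the points $\lambda^u(1,\dots,1)$, $u=1,\dots,J$;
- the *pairs*: for $a=1,\dots,H$, the points $R^{g_a}e_{2a-1}$ and $R^{g_a}e_{2a}$, indexed by $a+$ and $a-$, each having *weight* $g_a$.

Let $I$ be an index set with at least $k+1$ core points. Let $g(I)$ be the total weight of its pair points, $f$ their number, and $u(I)$ its largest ladder index (zero if there is none). Divide the $f$ corresponding coordinates by their factors $R^{g_a}$ and let $R\to\infty$. The pair points in $I$ become unit vectors. The other points tend to their projections on the remaining $k-f$ coordinates.

The limiting convex hull is an iterated pyramid over the hull of these projections. For $f<k$ and $\lambda\ge2$, the latter hull has $(k-f)$-dimensional volume of order $\lambda^{u(I)}$, and each of its coordinate ranges has that order too. Using John's theorem in case (a), we obtain for large $R$
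$$C^{-1}\lambda^{e\,u(I)}\le R^{-g(I)}v(I)\le C\lambda^{e\,u(I)}.$$
Here $C$ depends only on the core, $e=k-f$ in case (b), and $e=\min(1,k-f)$ otherwise. Note that $e\ge1$ when $f=H$. Take $\lambda>\max(2,KC^2)$ and then $R$ large. This gives the following property.

(G) Let $I^*$ consist of the core, the first $u$ ladder points and one point of each pair. Suppose that $I$ contains $k+1$ core points and $v(I)\le Kv(I^*)$. Then $g(I)\le G$. If moreover $I$ contains exactly one point of each pair, then $u(I)\le u$.

*Step 2: the prior.* Let $G'$ be the smallest total weight of a set of pair points that exceeds $G$. Fix $0<\zeta\le\alpha/4$ with $(\alpha-\zeta)G'/G>\alpha$, and put $J=\lceil4\zeta/\varepsilon\rceil$. Define a probability vector $\bar p$ with masses
$$\frac{1-2\alpha}{4k}\ \text{ at each core point},\qquad \frac{2\zeta}J\ \text{ at each ladder point},\qquad \frac{(\alpha-\zeta)g_a}G\ \text{ at }a\pm .$$
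Let $\gamma\le1\le L$ be absolute constants, chosen below, and put
$$b=\frac{L\varepsilon}\alpha,\qquad\theta=\frac{\gamma^2H}{\alpha b^2}=\frac{\gamma^2}{L^2}\cdot\frac{H\alpha}{\varepsilon^2}\le n .$$
Apply Lemma 1 to our points, and let $p$ be Dirichlet with parameters $\theta\bar p_i$.

As $\varepsilon\to0$ with $k$ and $\alpha$ fixed, there are $O(1/\varepsilon)$ parameters, and the smallest is at least of order $1/\varepsilon$. In particular, Lemma 3 applies. The gamma representation of the Dirichlet law and Chernoff's bound show that $\max_i|p_i/\bar p_i-1|\to0$ in probability.

Put $\Lambda=\sum_a\min(p_{a+},p_{a-})$, and let $T_u$ be the mass of the ladder points with index greater than $u$. With probability tending to one, $p$ is *typical*, meaning that:

1. any $3k$ core points have total mass greater than $\alpha+4\varepsilon$;
2. so does any set of pair points of total weight greater than $G$;
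3. $p_{a+}+p_{a-}\ge\alpha/(2H)$ for every $a$;
4. there is $u\ge1$ with $\alpha-2\varepsilon\le\Lambda+T_u\le\alpha-\varepsilon$.

For the last item, note that $\Lambda$ is close to $\alpha-\zeta$, while $T_u$ decreases from about $2\zeta$ to zero in steps of at most $\varepsilon$.

The ratios $r_a=p_{a+}/(p_{a+}+p_{a-})$ are independent $\mathrm{Beta}(\kappa_a,\kappa_a)$ variables, with $\frac38\gamma^2\le\kappa_ab^2\le2\gamma^2$. On $|r-\frac12|\le2b$, their densities therefore lie between two absolute multiples of $\gamma/b$. Put $\chi_a=\mathbf 1\{b<|r_a-\frac12|<2b\}$. There are absolute constants $0<c_1\le1\le c_2$, not depending on $\gamma$ or $L$, such that for small $\varepsilon$
$$c_1\gamma\le\mathbb E\chi_a\le\mathbb P\{|r_a-\tfrac12|<2b\}\le c_2\gamma.\tag{14}$$

*Step 3: a small region prefers the heavier point of a pair.* Fix a typical $p$, with $u$ as in item 4. Let $I^*$ consist of the core, the first $u$ ladder points and the heavier point of each pair. Its mass is at least $1-\alpha+\varepsilon$.

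By Lemma 1(i), the bounds (6) hold for $Z$ under $\mathbb P_p$. In particular, $\mathbb E_p(Z-1+\alpha)^2\le2\alpha/n\le\varepsilon^2$. By Lemma 1(ii) and Chebyshev's inequality, the event
$$v(I)\le Kv(I^*),\qquad 1-Z\le\alpha+4\varepsilon\tag{15}$$
has probability at least $1-\frac14-\frac1{16}=\frac{11}{16}$.

Suppose that (15) holds. By item 1, $I$ contains at least $k+1$ core points, so (G) gives $g(I)\le G$. By item 2, the omitted pair points also have total weight at most $G$. As the two weights add up to $2G$, both equal $G$. By rational independence, $I$ contains exactly one point of each pair. Then (G) gives $u(I)\le u$.

For pair $a$, write $(p',W')$ for the mass and the variable $W$ of its heavier point, and $(p'',W'')$ for those of its lighter point. Put
$$\xi_a=W'-W'',\qquad \ell_a=p'(1-W')-p''W''.$$
Then $1-Z\ge T_u+\Lambda+\sum\ell_a$, and hence $\sum\ell_a\le6\varepsilon$.

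One of $W'$ and $W''$ is zero. If $W''=0$, then $\ell_a=p'(1-\xi_a)$. If $W'=0$, then $\ell_a\ge p'-p''$. In both cases, by item 3,
$$\ell_a\ge\tfrac12(p'-p'')(1-\xi_a)\ge\frac{\alpha b}{2H}\,\chi_a(1-\xi_a).$$
So $\sum\chi_a(1-\xi_a)\le12H/L$ on the event (15). Off this event we use $1-\xi_a\le2$. It follows that
$$\mathbb E_p\sum_a\chi_a\xi_a\ge\frac38\sum_a\chi_a-\frac{12H}L .$$
Take $L=96/(c_1\gamma)$ and integrate over $p$. The atypical $p$ contribute $o(1)$. Thus, for small $\varepsilon$, (14) gives
$$\mathbb E\sum_a\chi_a\xi_a\ge c_1\gamma H/8.\tag{16}$$

*Step 4: this preference costs variance or bias.* Let
$$\varphi(r)=-\int_{|r-1/2|}^{1/2}\frac{\mathbf 1\{b<x<2b\}}{1/4-x^2}\,dx,\qquad\Phi=\sum_a\varphi(r_a).$$
Then $r_a(1-r_a)\varphi'(r_a)=\chi_a\operatorname{sign}(r_a-\frac12)$. For small $b$ we have $|\varphi|\le5b$, and $\varphi$ vanishes when $|r-\frac12|\ge2b$. By (14), $\operatorname{Var}\Phi\le25c_2\gamma Hb^2$.

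Put $\sigma^2=\mathbb E(\mu-1+\alpha)^2$. By (13) and the decomposition of covariance,
$$\frac1N\,\mathbb E\sum_a\chi_a\xi_a=\operatorname{Cov}(Z,\Phi)-\operatorname{Cov}(\mu,\Phi)\le(\beta+\sigma)\sqrt{\operatorname{Var}\Phi}.$$
For the inequality we used that $\Phi$ is a function of $p$ and that $|\mathbb E_pZ-1+\alpha|\le\beta$. With $c_3=c_1^2/(1600c_2)$, (16) now yields
$$N^2(\beta+\sigma)^2\ge c_3\frac{\gamma H}{b^2}=\frac{c_3}\gamma\,\alpha\theta.\tag{17}$$

In the other direction, (6) and (12) give
$$\frac{\alpha(1-\alpha)}{n-s+2}\ge\sigma^2+\frac{\mathbb E[\mu(1-\mu)]}{N+1}\ge\frac{N\sigma^2+\alpha(1-\alpha)-\beta}{N+1}.$$
Since $N=n+\theta\le2n$ and $s\le n/2$, it follows that $N^2\sigma^2\le4\alpha(\theta+s)+2n\beta$. We have $4n\beta\le2n^2\beta^2+2$, and $\alpha\theta\ge2$ for small $\varepsilon$. Hence
$$N^2(\beta+\sigma)^2\le8n^2\beta^2+8\alpha(\theta+s)+4n\beta\le10n^2\beta^2+8\alpha s+9\alpha\theta.\tag{18}$$

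Take $\gamma=c_3/19$. Then (17) and (18) imply $s+n^2\beta^2/\alpha\ge\theta$. Since $H\ge k/3$, this proves (7) with $c=\gamma^2/(3L^2)$. All smallness conditions on $\varepsilon$ involved only $k$ and $\alpha$. □
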